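# Polynomial lower bounds for V-cycle preconditioned optimality systems of severely ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimal residual method for Tikhonov regularized optimality systems with the block diagonal preconditioner of Nielsen and Mardal. For severely ill-posed observation operators they proved that $O((\ln\alpha)^2)$ iterations suffice, where $\alpha$ is the regularization parameter. Their proof inverts the block containing the observation operator exactly, whereas their algorithm applies one multigrid V-cycle to it. We show that the bound cannot be extended to this algorithm.

The setting is a symmetric elliptic state equation with piecewise constant coefficients on a polygon, linear elements on uniformly refined meshes, and pointwise symmetric Gauss–Seidel smoothing. Take any nonzero severely ill-posed observation operator with bounded kernel, any ordering of the nodes, and a sufficiently fine mesh. Then the iteration count, in the worst case over control operators and initial guesses, is at least $\alpha^{-1/3}$ up to logarithmic factors. The same exponent occurs, along a subsequence, for a fixed Baire generic compact control operator. An example shows that $1/3$ cannot be increased.

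We also obtain polynomial lower bounds, with smaller exponents, for every nonzero observation operator that is bounded on $L^2(\Omega)$ or on $L^2(\partial\Omega)$.

## 1. Introduction

Given real Hilbert spaces $H_1,H_2,H_3$, consider the problem

$$\min_{v\in H_1}\ \tfrac12\|Tu-d\|_{H_3}^2+\tfrac12\alpha\|v-v_{\rm prior}\|_{H_1}^2\quad\text{subject to}\quad Au=-Bv+g. \tag{1}$$

The state operator $A:H_2\to H_2'$ is bounded and coercive. The control operator $B:H_1\to H_2'$ and the observation operator $T:H_2\to H_3$ are bounded. Put $\langle Ku,\phi\rangle=(Tu,T\phi)_{H_3}$, and let $L$ be the Riesz map of $H_1$.

Nielsen and Mardal [11] precondition the optimality system of (1) with

$$\mathcal B_\alpha=\operatorname{diag}\big(\alpha L,\ \alpha A+K,\ \alpha^{-1}A\big)^{-1}. \tag{2}$$

If the eigenvalues of $T^*T$ decay exponentially, they show that only $O(|\ln\alpha|)$ eigenvalues of the preconditioned system lie outside two fixed intervals [11, Theorem 4.3]. They deduce that the minimal residual method (MINRES) needs $O((\ln\alpha)^2)$ iterations [11, Theorem 4.4]. The constants are independent of the mesh and depend on $B$ only through a bound for its norm. The method is attractive because each block can be handed to scalar multigrid software, and this is how it is implemented [11, (27)]. We ask whether the two theorems extend to that implementation.

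Later work treats other norms [12], and obtains $\alpha$-independent bounds for distributed controls by using fourth order operators [10]. For multigrid applied to operators such as $\alpha A+K$, robustness is proved under a kernel decomposition condition [9]. Budiša et al. [4] point out that pointwise smoothers usually violate this condition, and observe the resulting deterioration numerically. Smoothers adapted to low rank observations are constructed in [8]. Some deterioration is thus to be expected in particular cases. We are not aware of earlier lower bounds that cover a whole class of observation operators, or of lower bounds for the resulting MINRES iteration. A large condition number does not settle the matter, since that of (2) can already be of order $\alpha^{-1}$.

For the planar discretizations described in Section 2, we prove the following. Let $T\ne0$ be severely ill-posed and bounded on $L^2(\Omega)$ or $L^2(\partial\Omega)$, and let the mesh be sufficiently fine.

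- For every $B$, each fixed neighbourhood of zero contains at least $c\,\alpha^{-1/2}$ eigenvalues when $\alpha$ is small (Theorem 4.1).
- Arbitrarily close to any compact control operator there is one for which MINRES needs $\alpha^{-1/4}$ iterations, up to logarithms. If $T$ has a bounded kernel, it needs $\alpha^{-1/3}$ (Theorem 4.2).
- For one such kernel and one ordering, $O(\alpha^{-1/3}(\ln\alpha)^2)$ iterations suffice for all $B$ in a bounded set (Theorem 4.3).

Without any decay assumption on $T$, the lower bound holds with exponent $1/8$.

The iteration bounds are for exact arithmetic and the worst initial guess. The lower bounds hold for worst-case and for generic $B$; we do not prove them for a prescribed $B$. They concern pointwise V-cycles and do not contradict the theorems of [11].

Section 2 fixes the setting and Section 3 gives two examples. The analysis is in Section 4. Appendix A contains an estimate for the second example, and Appendix B treats three space dimensions.

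## 2. Assumptions, optimality system and multigrid preconditioner

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon and $H_2=H^1(\Omega)$. The $L^2$ and $H^1$ norms are $\|\cdot\|_0$ and $\|\cdot\|_1$, and $|\cdot|$ is the Euclidean norm.

A fixed triangulation, called level $0$, is refined repeatedly by joining edge midpoints. Let $V_l$ be the continuous piecewise linear functions on level $l$. We call their nodal basis functions *hats*. The state and the multiplier are sought in $V_J$, and $h=2^{-J}$. The control is sought in a finite dimensional subspace $H_{1,h}\subset H_1$.

Throughout, $\alpha$ is sufficiently small and
$$\delta=\sqrt\alpha .$$
Positive constants $c,C$ do not depend on $\alpha$, on $h$, or on the ordering of the nodes.

### 2.1. Assumptions

We always assume:

**A1:** $\langle Au,\phi\rangle=\int_\Omega (M\nabla u\cdot\nabla\phi+u\phi)\,dx$, where $M$ is symmetric, positive definite and constant on each triangle of level $0$.

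**A2:** There are a nonzero finite measure $\mu\ge0$ on $\overline\Omega$ without atoms, and a level $l_0$, such that $\|T\phi\|_{H_3}\ge\mu(\phi):=\int\phi\,d\mu$ for all hats of level greater than $l_0$.

The next two assumptions are used only where stated.

**A3** (severe ill-posedness): $T$ is compact, and the eigenvalues of $T^*T$ satisfy $\sigma_i\le Ce^{-ci}$.

**A4** (bounded kernel): $T\neq0$ and $\|Tu\|_{H_3}\le C\|u\|_{L^1(\Omega)}$.

By the min-max principle, A1 and A3 imply the hypotheses of [11, Theorem 4.4] for the preconditioner (2).

Assumption A2 is mild. Suppose that $(Tu,z)_{H_3}=\int_\Omega\rho u\,dx$ for some unit vector $z$ and some nonzero $\rho\in L^1(\Omega)$. After changing the sign of $z$ if necessary, $\rho\ge2\epsilon>0$ on a set of positive measure. By Lebesgue's differentiation theorem and Egorov's theorem, this set has a subset $S$ of positive measure on which the mean of $|\rho-\rho(x)|$ over small discs about $x$ tends to zero uniformly. Hence

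$$\|T\phi\|_{H_3}\ge\epsilon\int_\Omega\phi\,dx \tag{3}$$

for all sufficiently fine hats whose support meets $S$. So A2 holds with $d\mu=\epsilon1_S\,dx$. The same argument works on $\partial\Omega$.

Thus **every nonzero $T$ that is bounded in the norm of $L^2(\Omega)$ or of $L^2(\partial\Omega)$ satisfies A2**. This includes imbeddings and traces, the observation operators used in [11]. In particular A4 implies A2, and under A4 we take the measure just constructed.

A pair $(\alpha,h)$ is *admissible* if $\dim H_{1,h}\ge1/\delta$ and $\mu(\phi)<\delta/3$ for all hats of level $J$. The second condition holds for all small $h$, because $\mu$ has no atoms. When A4 is assumed we also require $h\le\delta/4$, which implies the second condition.

### 2.2. Optimality system

The discrete optimality system has the matrix

$$\mathcal A_\alpha=\begin{bmatrix}\alpha L&0&B^T\\0&K&A\\B&A&0\end{bmatrix},$$

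where operators and their Galerkin matrices share the same symbols.

### 2.3. Preconditioning

Let $R$ be one V-cycle for $A_\alpha=A+K/\alpha$. It uses Galerkin coarse operators and an exact solve on level $0$. On every other level it performs one symmetric Gauss–Seidel sweep before and after the coarse correction. The nodes of each level may be ordered arbitrarily.

Let $R_1$ and $R_3$ be symmetric and uniformly spectrally equivalent to $L^{-1}$ and $A^{-1}$. The multigrid version of (2) is

$$\widehat{\mathcal B}_\alpha=\operatorname{diag}(\alpha^{-1}R_1,\ \alpha^{-1}R,\ \alpha R_3).$$

We define $k(\alpha,h,B)$ as the least number of MINRES iterations that, for every initial guess, halves the energy norm $\langle\mathcal A_\alpha p,\widehat{\mathcal B}_\alpha\mathcal A_\alpha p\rangle^{1/2}$ of the error $p$. This is the norm used in [11].

The iteration is equivalent to unpreconditioned MINRES for

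$$\mathcal M=\widehat{\mathcal B}_\alpha^{1/2}\mathcal A_\alpha\widehat{\mathcal B}_\alpha^{1/2}=\begin{bmatrix}\mathbf L&0&\mathbf B^T\\0&\mathbf K&\mathbf N^T\\\mathbf B&\mathbf N&0\end{bmatrix},$$

where
$$\mathbf L=R_1^{1/2}LR_1^{1/2},\quad \mathbf B=R_3^{1/2}BR_1^{1/2},\quad \mathbf K=\alpha^{-1}R^{1/2}KR^{1/2},\quad \mathbf N=R_3^{1/2}AR^{1/2}.$$
Here $c\le\mathbf L\le C$. A symmetric V-cycle satisfies $0<R\le A_\alpha^{-1}$, so $0\le\mathbf K\le1$ and $\|\mathbf N\|\le C$. Under A3, separating the eigenvalues $\sigma_i>\alpha^2$ gives

$$\mathbf K=\mathbf K_1+\mathbf K_2,\qquad \operatorname{rank}\mathbf K_1\le r:=\lceil C|\ln\alpha|\rceil,\qquad 0\le\mathbf K_2\le C\alpha. \tag{4}$$

The central quantity in the analysis is
$$n(s)=\text{the number of eigenvalues of }\mathbf N\mathbf N^T\text{ in }[0,s].$$
These eigenvalues agree, up to constant factors, with the eigenvalues $s_1\le s_2\le\dots$ of $RA$.

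## 3. Two examples

In both examples $\Omega=(0,1)^2$, $M=I$, and level $0$ consists of two triangles.

### 3.1. Example 1

Let the observation be a blurred image of the state: $T=e^{\tau\Delta}:H^1(\Omega)\to L^2(\Omega)$, where $\Delta$ is the Neumann Laplacian and $\tau>0$. If $\lambda_i$ are the eigenvalues of $-\Delta$, then $\sigma_i=e^{-2\tau\lambda_i}/(1+\lambda_i)$. Since $\lambda_i$ grows linearly in $i$, A3 holds. The normalized eigenfunctions are products of cosines bounded by $2$, which gives A4.

With exact blocks, $O((\ln\alpha)^2)$ iterations therefore suffice for every bounded $B$. With the V-cycle, Theorem 4.2 shows that a generic compact $B$ requires at least $\alpha^{-1/3+o(1)}$ iterations along a sequence $\alpha\to0$.

**A remark.** The loss can be avoided by keeping $K$ out of the V-cycle. Let $K_r$ be the rank $r$ truncation of $K$ used in (4). Then $(\alpha R_3^{-1}+K_r)^{-1}$ is uniformly spectrally equivalent to $(\alpha A+K)^{-1}$, and it can be applied by the Woodbury formula. Compare the treatment of low rank terms in [8].

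### 3.2. Example 2

Let $Tu=\int_\Omega u\,dx$, which satisfies A3 and A4. Write the nodes of level $l$ as $2^{-l}(z_1,z_2)$ with integers $0\le z_1,z_2\le2^l$. Order them lexicographically by the interleaved binary digits of $z_1$ and $z_2$, least significant digits first. For this ordering and $h\le\delta/4$, we prove in Appendix A that

$$n(s)\le C\,(s/\delta+|\ln\alpha|)\qquad\text{for }0\le s\le c. \tag{5}$$

This example will show that the exponent $1/3$ is sharp.

## 4. Theoretical considerations

We first estimate $n(s)$ from both sides. We then show that a small change of $B$ can place eigenvalues of $\mathcal M$ at prescribed points, subject to conditions on $n(s)$. Finally we choose points on which MINRES is slow.

### 4.1. The V-cycle

Following Griebel [6], we regard the V-cycle as Gauss–Seidel on a redundant system. List the hats of level $J$ in their given order and then in reverse order. Do the same for levels $J-1,\dots,1$, and finish with an $A_\alpha$-orthogonal basis of $V_0$. Call the list $\phi_1,\phi_2,\dots$, and put $\Phi a=\sum_i a_i\phi_i$.

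Let $G=(\langle A_\alpha\phi_j,\phi_i\rangle)$. Let $D$ be its diagonal and $U$ its upper triangular part, diagonal included. Write $U=U_A+U_K$ according to $A_\alpha=A+K/\alpha$. The V-cycle runs through the list forwards and then backwards. Since $U+U^T=G+D$, this gives

$$R=\Phi U^{-1}DU^{-T}\Phi^T,\qquad\langle R^{-1}u,u\rangle=\min_{\Phi a=u}|D^{-1/2}Ua|^2; \tag{6}$$

compare [15].

We use two standard multilevel estimates [13]. First, let $\Pi_p$ be the $L^2$ projection onto $V_p$, with $\Pi_{-1}=0$. These projections are uniformly bounded in $H^1$, and

$$\sum_p4^p\|u_p\|_0^2\le C\|u\|_1^2,\qquad u_p=(\Pi_p-\Pi_{p-1})u. \tag{7}$$

Second, the matrix $(|\langle A\phi,\phi'\rangle|)$, indexed by the hats of all levels, has bounded norm. Indeed, under A1 the block coupling two levels that are $m$ apart has norm at most $C2^{-m/2}$.

We also use Matsaev's weak type inequality [5, Chapter III]: the $j$th largest singular value of the upper triangular part of a matrix is at most $C/j$ times the trace norm of that matrix, with an absolute constant $C$.

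**Lemma 4.1.**

a) *For $f\in V_J'$ we have $\langle f,Rf\rangle\le4\sum_i\langle f,\phi_i\rangle^2/D_{ii}$.*

b) *If $u=\Phi a$ and $a$ vanishes on level $0$, then $\langle R^{-1}u,u\rangle\le C(|a|^2+|U_Ka|^2)$.*

c) *Assume A4, and let $j,l\ge1$ satisfy $4^{-l}\le j\alpha$. Among the vectors $a$ supported on levels $\ge l$, there is a subspace of codimension less than $j$ on which $|U_Ka|\le C|a|$.*

*Proof.* Part a) is a known comparison between Gauss–Seidel and Jacobi; see [16]. With $y=U^{-T}\Phi^Tf$ we have $\langle f,Rf\rangle=y^TDy$ and $y^T\Phi^Tf=y^TUy\ge\frac12y^TDy$. The Cauchy–Schwarz inequality gives the claim.

For b), the vector $Ua$ also vanishes on level $0$. On the remaining indices $D_{ii}\ge c$ and $\|U_A\|\le C$. Now use (6).

For c), the vector $U_Ka$ is again supported on levels $\ge l$. On these levels the matrix $((T\phi_i,T\phi_{i'})/\alpha)$ is positive semidefinite, with trace at most
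$$C\alpha^{-1}\sum_{p\ge l}4^p16^{-p}\le Cj.$$
By Matsaev's inequality, the $j$th singular value of its triangular part is at most $C$. ∎

### 4.2. Distribution of eigenvalues

We need the following theorem of Grigor'yan, Netrusov and Yau [7, Theorem 1.1]. Let $\nu$ be a finite nonzero measure on $\mathbb R^2$ without atoms. For every $j\ge1$ there are $j$ annuli $\{\varrho_i\le|x-x_i|<\varrho_i'\}$, each of measure at least $c\,\nu(\mathbb R^2)/j$, whose enlargements $\{\varrho_i/2\le|x-x_i|<2\varrho_i'\}$ are disjoint. The constant $c$ is absolute.

**Lemma 4.2.** *For admissible $(\alpha,h)$,*
$$n(s)\ge c_1s/\delta\qquad\text{for } C_1\delta\le s\le1.$$

*Proof.* It suffices to prove $s_j\le Cj\delta$ for $1\le j\le c/\delta$. For the hats of levels $0,\dots,J$, put
$$d_\phi=1+\mu(\phi)^2/\alpha,\qquad \bar Rf=\sum_\phi\frac{\langle f,\phi\rangle}{d_\phi}\,\phi .$$
By Lemma 4.1a) and A2, $\langle f,Rf\rangle\le C\langle f,\bar Rf\rangle$ whenever $f$ vanishes on $V_{l_0}$. This is a fixed number of conditions, so it is enough to prove the bound for the eigenvalues of $\bar RA$. Note that

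$$\langle\bar R^{-1}u,u\rangle=\min\Big\{\sum_\phi d_\phi a_\phi^2:\ u=\sum_\phi a_\phi\phi\Big\}. \tag{8}$$

*Step 1: selecting triangles.* Assign edges and vertices to triangles so that the levels form nested partitions of $\overline\Omega$. Visit the triangles from coarse to fine. If a triangle $t$ carries at least $\delta$ of the remaining mass of $\mu$, select it and remove from it a part $\mu_t$ of mass $\delta$.

Let $\mathcal S$ be the set of selected triangles. Then $\sum_{t\in\mathcal S}\mu_t\le\mu$, and the ancestors of a selected triangle are selected. By admissibility, no triangle of level $J$ is selected.

The mass left at the end lies in unselected triangles that have level $0$ or a selected parent. Each of these carries less than $\delta$. Hence $\mu(\overline\Omega)\le\delta(5\#\mathcal S+C)$, and so
$$\#\mathcal S\ge c/\delta.$$

*Step 2: a smoothed density.* Put $\chi=\sum_{t\in\mathcal S}1_t/|t|$ and $\chi_\phi=\int\chi\phi\,dx$. We claim that

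$$\sum_\phi\chi_\phi^2/d_\phi\le C\,\#\mathcal S. \tag{9}$$

We have $\chi_\phi=\sum_{t\in\mathcal S}\bar\phi_t$, where $\bar\phi_t$ is the mean of $\phi$ over $t$. Consider a pair $(\phi,t)$ with $\bar\phi_t>0$, and let $m$ be the level of $t$ minus that of $\phi$. If $m\ge0$, the values of $\phi$ at the vertices of $t$ are multiples of $2^{-m}$ and differ by at most $2^{-m}$. There are three kinds of pairs.

(i) Suppose $m\ge0$ and no vertex value is zero. Then $\bar\phi_t\le2\inf_t\phi\le2\mu_t(\phi)/\delta$. These pairs contribute at most $2\mu(\phi)/\delta\le2\sqrt{d_\phi}$ to $\chi_\phi$. They occur only if $\phi$ belongs to a vertex of a selected triangle of its own level, hence for at most $3\#\mathcal S$ hats.

(ii) Suppose $m\ge0$ and some vertex value is zero. Then $\bar\phi_t\le2^{-m}$. For fixed $m$, each $t$ occurs in at most three such pairs and each $\phi$ in at most $C2^m$. The matrix formed by these entries $\bar\phi_t$ therefore has norm at most $C2^{-m/2}$.

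(iii) Suppose $m<0$. Then $\bar\phi_t\le C4^{m}$. For fixed $m$, each $t$ occurs in at most $C4^{-m}$ pairs and each $\phi$ in at most $C$. The corresponding matrix has norm at most $C2^{m}$.

The norms in (ii) and (iii) are summable over $m$. Applying these matrices to the vector of ones indexed by $\mathcal S$, and using $d_\phi\ge1$, proves (9).

*Step 3: a weighted $L^2$ bound.* Let $W=\sum_\phi\phi\,\chi_\phi/d_\phi$, and define $d\nu=(\chi/W)\,dx$ on $\{\chi>0\}$. By the Cauchy–Schwarz inequality and (9),
$$\nu(\Omega)\ge\Big(\int\chi\Big)^2\Big/\int\chi W\ge c\,\#\mathcal S\ge c/\delta .$$

On a triangle $t$ of level $J$ the function $\chi$ is constant. The three level $J$ hats of $t$ have $d_\phi\le2$, so $W\ge\chi|t|/6$ on $t$. Thus the density of $\nu$ is at most $Ch^{-2}$.

If $u=\sum a_\phi\phi$, then almost everywhere on $\{\chi>0\}$,
$$u^2\le W\sum_{\chi_\phi>0}\phi\,a_\phi^2d_\phi/\chi_\phi .$$
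Integrating with respect to $\nu$ and using (8), we obtain

$$\int u^2\,d\nu\le\langle\bar R^{-1}u,u\rangle\qquad\text{for }u\in V_J. \tag{10}$$

*Step 4: test functions.* Take $j$ annuli for $\nu$ as above. For each, take a cutoff function equal to one on the annulus and zero outside its enlargement. In two dimensions these can be chosen with uniformly bounded $H^1(\Omega)$ norms. On their span,
$$\int u^2\,d\nu\ge c(j\delta)^{-1}\|u\|_1^2.$$
Moreover,
$$\int(u-\Pi_Ju)^2\,d\nu\le Ch^{-2}\|u-\Pi_Ju\|_0^2\le C\|u\|_1^2.$$

If $j\le c/\delta$ with $c$ small, the second bound is at most a quarter of the first. Then $\Pi_J$ is injective on the span. By (10) and the $H^1$ stability of $\Pi_J$, its $j$-dimensional image satisfies $\langle\bar R^{-1}u,u\rangle\ge c(j\delta)^{-1}\langle Au,u\rangle$. The min-max principle completes the proof. ∎

**Lemma 4.3.** *Assume A4 and $h\le\delta/4$. Then $s_j\ge c\min(1,j^2\alpha)$ for all $j$. Hence*
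$$n(s)\le C_2\sqrt s/\delta\qquad\text{for }0\le s\le c.$$

*Proof.* Let $l\le J$ be the least positive integer with $4^{-l}\le j\alpha$. For $u\in V_J$, expand each $u_p$ in the hats of level $\max(p,l)$. This gives a linear map $u\mapsto a$ with $\Phi a=u$, and by (7),
$$|a|^2\le C(4^l\|u\|_0^2+\|u\|_1^2).$$

By Weyl's law for the Neumann Laplacian, $j-1$ linear conditions ensure $\|u\|_0^2\le C\|u\|_1^2/j$. Another $j-1$ conditions ensure the estimate of Lemma 4.1c). Lemma 4.1b) then gives
$$\langle R^{-1}u,u\rangle\le C\big(1+(j^2\alpha)^{-1}\big)\|u\|_1^2.$$
Thus $s_{2j-1}\ge c\min(1,j^2\alpha)$, which implies the claim. ∎

The logarithmic bound on the number of isolated eigenvalues can now be seen to fail for every control operator.

**Theorem 4.1.** *Assume A1–A3, and let $(\alpha,h)$ be admissible. For every $B$ and every $t\in(0,1]$, the operator $\widehat{\mathcal B}_\alpha\mathcal A_\alpha$ has at least*
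$$c\,t^2\alpha^{-1/2}-C|\ln\alpha|$$
*eigenvalues in $[-t,t]$, counted with multiplicity.*

*Proof.* We may assume $t^2\ge4C_1\delta$, since otherwise the bound is negative for large $C$. Let $u$ lie in the spectral subspace of $\mathbf N^T\mathbf N$ for $[0,t^2/4]$ and satisfy $\mathbf K_1u=0$. By (4),
$$|\mathcal M(0,u,0)|^2=|\mathbf K_2u|^2+|\mathbf Nu|^2\le t^2|u|^2.$$
Such vectors form a space of dimension at least $n(t^2/4)-r$. Apply the min-max principle to $\mathcal M^2$, and use Lemma 4.2. ∎

### 4.3. Prescribing eigenvalues

Many small eigenvalues need not delay MINRES, because they may be tightly clustered. The next lemma separates them.

Fix $\beta\in(0,1)$ so small that $\mathbf L\ge2\beta$. For $0<|x|\le\beta$ define
$$e(x)=\begin{cases}n(x^2),&x<0,\\ n(\beta x)-n(x^2)-r,&x>0.\end{cases}$$

**Lemma 4.4.** *Let $B_0$ have rank at most $r_0$, and let $x_1,\dots,x_q\in[-\beta,0)\cup[\delta,\beta]$. Assume A3 if some $x_i$ is positive. Suppose that*
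$$e(x_i)\ge3i+r_0\quad(1\le i\le q),\qquad \dim H_{1,h}\ge3q+r_0 .$$
*Then there is a finite rank $B$ with $\|B-B_0\|\le C\sqrt\beta$ for which every $x_i$ is an eigenvalue of $\mathcal M$.*

*Proof.* Put $\mathbf K_x=\mathbf K$ for $x<0$ and $\mathbf K_x=\mathbf K_2$ for $x>0$, and let
$$G_x=\mathbf N(x-\mathbf K_x)^{-1}\mathbf N^T-x .$$

For $x<0$ we have $|x|-\mathbf N\mathbf N^T/|x|\le G_x\le|x|$. Thus $G_x$ has at least $n(x^2)$ eigenvalues in $[0,2\beta]$.

For $x\ge\delta$, (4) gives $\mathbf K_2\le x/2$, and so $\mathbf N\mathbf N^T/x-x\le G_x\le2\mathbf N\mathbf N^T/x$. Thus $G_x$ has at least $n(\beta x)-n(x^2)$ eigenvalues in $[0,2\beta]$.

Let $Y_x$ be the spectral subspace of $G_x$ for $[0,2\beta]$. If $x>0$, impose on it the further condition $\mathbf K_1(x-\mathbf K_2)^{-1}\mathbf N^Tw=0$. In both cases $\dim Y_x\ge e(x)$, and every $w\in Y_x$ satisfies

$$|G_xw|^2\le2\beta\,w\cdot G_xw. \tag{11}$$

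Moreover, $u=(x-\mathbf K_x)^{-1}\mathbf N^Tw$ satisfies $\mathbf Ku+\mathbf N^Tw=xu$.

Let $\mathbf B_0$ be the block of $\mathcal M$ corresponding to $B_0$. Choose successively nonzero vectors $w_i\in Y_{x_i}$ and unit vectors $v_i$, and put $y_i=G_{x_i}w_i$ and $\hat v_i=(\mathbf L-x_i)^{-1}v_i$. For all $j<i$ we require
$$\mathbf B_0^Tw_i=0,\qquad w_i\cdot y_j=y_i\cdot w_j=y_i\cdot y_j=0,$$
$$\mathbf B_0\hat v_i=0,\qquad v_i\cdot\hat v_j=\hat v_i\cdot v_j=v_i\cdot v_j=0 .$$
Each line imposes at most $r_0+3(i-1)$ linear conditions, so the choice is possible. Define
$$\mathbf B=\mathbf B_0+\sum_{y_i\ne0}\frac{y_iv_i^T}{\sqrt{(y_i\cdot w_i)(v_i\cdot\hat v_i)}} .$$

By orthogonality, (11) and $v_i\cdot\hat v_i\ge c$, the sum has norm at most $C\sqrt\beta$. Undoing the scaling, and composing with the orthogonal projections onto $H_{1,h}$ and $V_J$, gives an operator $B$ as in the statement.

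By construction, $\mathbf B(\mathbf L-x_i)^{-1}\mathbf B^Tw_i=y_i=G_{x_i}w_i$. Hence
$$\big(-(\mathbf L-x_i)^{-1}\mathbf B^Tw_i,\ \ (x_i-\mathbf K_{x_i})^{-1}\mathbf N^Tw_i,\ \ w_i\big)$$
is an eigenvector of $\mathcal M$ with eigenvalue $x_i$. ∎

### 4.4. Convergence properties

For distinct nonzero points $x_1,\dots,x_q$, define the *weights*
$$\omega_j=\prod_{i\ne j}(1-x_j/x_i)^{-1}.$$
Lagrange interpolation gives $P(0)=\sum_j\omega_jP(x_j)$ for every polynomial $P$ of degree less than $q$.

**Lemma 4.5.** *If $\mathcal M$ has $q$ distinct eigenvalues whose weights satisfy $|\omega_j|\le3$, then $k(\alpha,h,B)\ge q/\lceil\log_2(4q)\rceil$.*

*Proof.* Take as initial residual the normalized sum of $q$ corresponding unit eigenvectors. If $P(0)=1$ and $\deg P<q$, then
$$1\le3q\Big(q^{-1}\sum_jP(x_j)^2\Big)^{1/2}.$$
So fewer than $q$ iterations leave a residual of at least $1/(3q)$. On the other hand, comparison with restarted MINRES shows that $i\,k(\alpha,h,B)$ iterations leave at most $2^{-i}$. Take $i=\lceil\log_2(4q)\rceil$. ∎

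**Lemma 4.6.** *The following sets have $|\omega_j|\le2$ for all $j$.*

a) *Any $q$ points with moduli proportional to $1^2,2^2,\dots,q^2$, with arbitrary signs.*

b) *For integers $1\le m<q$, the $2q$ points*

$$\frac{i^2}{8mq}\quad(1\le i\le2m),\qquad\pm\frac iq\quad(m<i\le q), \tag{12}$$

*and any set obtained from them by multiplying each point by a positive factor that is a nondecreasing function of its modulus.*

*Proof.* A direct computation gives

$$\prod_{i\le q,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|^{-1}=\frac{2\,(q!)^2}{(q-j)!\,(q+j)!}\le2e^{-j^2/(2q)}. \tag{13}$$

Since $|1-z|\ge\big|1-|z|\big|$, this proves a).

For b), consider first the point $j^2/(8mq)$. By (13), the other points of the first group contribute a factor at most $2e^{-j^2/(4m)}$ to its weight. Since $j^2/(8mi)\le\frac12$ for $i>m$, the symmetric pairs contribute
$$\prod_{m<i\le q}\Big(1-\frac{j^4}{64m^2i^2}\Big)^{-1}\le e^{j^4/(32m^3)}\le e^{j^2/(8m)} .$$
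The product is at most $2$.

Now consider $\pm j/q$. The opposite point contributes $\frac12$. By (13), the other pairs contribute at most $2j^{2m}/(m!)^2$. The first group contributes at most
$$\prod_{i\le2m}\Big(\frac{8mj}{i^2}-1\Big)^{-1}\le\frac{((2m)!)^2}{(4mj)^{2m}} .$$
The product is at most one, because $(2m)!/m!\le(2m)^m$.

Apart from the constant $\frac12$, each factor used in these bounds has the form $|1-z|^{-1}$ or $|1-z^2|^{-1}$, where $z$ is a ratio of moduli. The rescaling keeps the pairs symmetric and moves each $z$ away from $1$. It therefore preserves the bounds. ∎

We can now prove the main result.

**Theorem 4.2.** *Assume A1 and A2. Let*
$$\gamma=\tfrac18\ \text{ in general},\qquad\gamma=\tfrac14\ \text{ under A3},\qquad\gamma=\tfrac13\ \text{ under A3 and A4}.$$

a) *Let $B_0$ have finite rank, and let $b>0$. There are $C$ and $\alpha_0$, depending on $b$ and on the rank of $B_0$, with the following property. For every admissible $(\alpha,h)$ with $\alpha\le\alpha_0$ and every ordering of the nodes, some finite rank $B$ with $\|B-B_0\|\le b$ satisfies*
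$$k(\alpha,h,B)\ge\alpha^{-\gamma}\,|\ln\alpha|^{-C}.$$

b) *Fix admissible pairs $(\alpha_i,h_i)$ with $\alpha_i\to0$, together with their preconditioners. The compact operators $B:H_1\to H_2'$ such that*
$$\limsup_{i\to\infty}\frac{\ln k(\alpha_i,h_i,B)}{|\ln\alpha_i|}\ge\gamma$$
*contain a dense $G_\delta$ subset of the space of compact operators.*

*Proof.* Let $r_0$ be the rank of $B_0$. Choose $\beta$ so small that $C\sqrt\beta\le b$ in Lemma 4.4, and so that the counting bound of Lemma 4.3, when available, covers $s\le\beta^2$. Constants may now depend on $\beta$ and $r_0$.

For a), Lemmas 4.4–4.6 reduce the task to finding a set as in Lemma 4.6, of the required size, that satisfies the conditions on $e(x_i)$. Our sets have $O(\alpha^{-1/3})$ points, so the condition on $\dim H_{1,h}$ follows from admissibility.

*The case $\gamma=1/8$.* Take $x_i=-\beta i^2/q^2$ with $q=\lfloor c\delta^{-1/4}\rfloor$. For small $c$, Lemma 4.2 gives
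$$e(x_i)\ge c_1\beta^2i^4/(q^4\delta)\ge3i+r_0.$$

*The case $\gamma=1/4$.* Take $t_i=\beta i^2/q^2$ with $q=\lfloor c(r\delta)^{-1/2}\rfloor$. For small $c$ we have $t_i\ge\delta$, and Lemma 4.2 gives
$$e(t_i)+e(-t_i)=n(\beta t_i)-r\ge2(3i+r_0).$$
So one of $\pm t_i$ can serve as $x_i$.

*The case $\gamma=1/3$.* Here both signs are needed, so we must avoid the points where $n(\beta x)-n(x^2)$ is small. For $x$ in $I=[C_1\delta/\beta,\ \beta/2]$, Lemmas 4.2 and 4.3 give
$$n(\beta x)\ge c_1\beta x/\delta,\qquad n(x^2)\le C_2x/\delta .$$
Call $x\in I$ *bad* if $n(\beta x)<2n(x^2)$. At every other point of $I$,

$$e(x)\ge c_1\beta x/(2\delta)-r. \tag{14}$$

If $x'<x$ are both bad and $\beta x'\ge x^2$, then
$$c_1\beta x/\delta<2n(x^2)\le2n(\beta x')<4n(x'^2)\le4C_2x'/\delta .$$
Put $\theta=\min\{\frac12,\,c_1\beta/(4C_2)\}$. It follows that bad points with $x'\le\theta x$ satisfy $x'/\beta<(x/\beta)^2$. A decreasing sequence of bad points with successive ratios at most $\theta$ therefore has at most $\ell=\lceil C\ln|\ln\alpha|\rceil$ terms. Note that $\lambda:=\theta^{\ell}\ge|\ln\alpha|^{-C}$.

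Take the set (12), multiplied by $\beta/2$, with
$$m=\lceil\alpha^{-1/6}\rceil,\qquad q=\lfloor\alpha^{-1/3}/\Lambda\rfloor ,$$
where $\Lambda$ is a sufficiently high power of $|\ln\alpha|$. Its smallest modulus is at least $c\Lambda\delta$. Thus all its moduli lie in $I$, even after multiplication by $\lambda$.

Run through the moduli in decreasing order. While the current one is bad, multiply it and all smaller ones by $\theta$. The bad values encountered have successive ratios at most $\theta$, so at most $\ell$ multiplications occur. The resulting set is covered by Lemma 4.6b), and none of its moduli is bad.

Listed by increasing modulus, a point labelled $i$ in (12) has position at most $2i$. If this point $x$ is positive, then
$$x/\delta\ge c\lambda i/(mq\delta)\ge c\lambda\Lambda i .$$
If it is negative, then $i>m$ and
$$x^2/\delta\ge c\lambda^2im/(q^2\delta)\ge c\lambda^2\Lambda^2i .$$
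By (14) and Lemma 4.2, both cases give $e(x)\ge6i+r_0$ when the power in $\Lambda$ is large enough. This proves a).

For b), fix $\alpha$ and $h$. The eigenvalues of $\mathcal M$ depend continuously on $B$. Our weights are at most $2$ in modulus, and Lemma 4.5 allows $3$. Hence the bound in a) holds on a neighbourhood of the operator constructed.

Finite rank operators are dense among the compact ones. So for each integer $j\ge1$, the compact $B$ satisfying $k(\alpha_i,h_i,B)\ge\alpha_i^{-\gamma+1/j}$ for some $i\ge j$ contain an open dense set. Baire's theorem completes the proof. ∎

It remains to show that $1/3$ is sharp. The two-interval estimate of Wathen, Fischer and Silvester [14] would lead to the exponent $3/8$ in Example 2. We improve on it by annihilating isolated eigenvalues, as in [1], and by using the scarcity of small negative eigenvalues, in the spirit of [2].

**Theorem 4.3.** *In Example 2, for $h\le\sqrt\alpha/4$ and all $B$ with $\|B\|\le b$,*
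$$k(\alpha,h,B)\le C\alpha^{-1/3}(\ln\alpha)^2,$$
*where $C$ depends on $b$.*

*Proof.* We first locate the spectrum. Lemma 4.3 gives $\|\mathbf N^{-1}\|^2\le C/\alpha$. Thus the constraint $[\mathbf B\ \ \mathbf N]$ has inf-sup constant at least $c\sqrt\alpha$, and $\operatorname{diag}(\mathbf L,\mathbf K)\ge c\alpha$ on its kernel. Brezzi's estimates [3] show that every eigenvalue $x$ of $\mathcal M$ satisfies

$$c\alpha^2\le|x|\le C. \tag{15}$$

Form $\mathcal M'$ from $\mathcal M$ by deleting the rank one block $\mathbf K$ and replacing the $O(|\ln\alpha|)$ smallest singular values of $\mathbf N$ by $1$. By (5), this can be done so that the new block $\mathbf N'$ has counting function $n'(s)\le Cs/\delta$ for $s\le c$. In particular $\|\mathbf N'^{-1}\|^2\le C/\delta$. Solving the second, first and third block rows in turn gives $\|\mathcal M'^{-1}\|\le C/\delta$.

For $t>0$, the Schur complement of the first two diagonal blocks in $\mathcal M'+t$ is at most $t-\mathbf N'\mathbf N'^T/t$. So $\mathcal M'$ has at least $\dim V_J-n'(t^2)$ eigenvalues below $-t$. It has at most $\dim V_J$ negative eigenvalues in all. For small $t$ it therefore has at most $Ct^2/\delta$ eigenvalues in $[-t,0)$.

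Put $\eta=\alpha^{1/6}$. Since $\mathcal M-\mathcal M'$ has rank $O(|\ln\alpha|)$, the spectrum of $\mathcal M$ consists of:

- $O(|\ln\alpha|)$ exceptional eigenvalues, which satisfy (15);
- eigenvalues $-t_1,\dots,-t_m\in[-3\eta,0)$ with $t_j\ge c\sqrt{j\delta}$ and $m\le C\eta^2/\delta$;
- eigenvalues in $\Sigma=[-C,-3\eta]\cup[c\delta,C]$.

We now construct a residual polynomial. On $\Sigma$, the variable $y=x(x+2\eta)$ lies in an interval $[c\delta\eta,Y]$ with $Y$ fixed, and $|x|\le y/\eta$.

For $q\ge2$, define a polynomial of degree $q-1$ in $y$ by
$$F_q(y)=\Big(\frac{\sin q\vartheta}{q\sin\vartheta}\Big)^2,\qquad y=Y\sin^2\vartheta,\quad 0\le\vartheta\le\pi/2 .$$
Then $F_q(0)=1$ and $0\le F_q(y)\le(1+cq^2y)^{-1}$ on $[0,Y]$. For $q\sin\vartheta\ge2$, this follows from $|\sin q\vartheta|\le1$. Otherwise $q\vartheta\le\pi$, and the quotient is the mean of $\cos((q-1-2i)\vartheta)$ over $0\le i<q$. It therefore lies in $[0,1-cq^2\vartheta^2]$.

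With $q_j=\lceil C(\eta t_j)^{-1/2}\rceil$, the polynomial $(1+x/t_j)F_{q_j}(y)$ thus equals one at $0$, vanishes at $-t_j$, and has modulus at most one on $\Sigma$. The product of these polynomials has degree at most
$$C\eta^{-1/2}\delta^{-1/4}m^{3/4}\le C\eta/\delta=C\alpha^{-1/3}.$$

Multiply also by $1-x/x_*$ for each exceptional eigenvalue $x_*$. By (15), the result is bounded on $\Sigma$ by $\exp(C(\ln\alpha)^2)$.

Finally, multiply by a Chebyshev polynomial in $y$ for $[c\delta\eta,Y]$, normalized at $0$. A degree of
$$C(\delta\eta)^{-1/2}(\ln\alpha)^2=C\alpha^{-1/3}(\ln\alpha)^2$$
makes the full product at most $\frac12$ in modulus on the spectrum. ∎

## Appendix A

We prove (5). Let $P$ be the least integer with $4^P\ge1/\delta$. The condition $h\le\delta/4$ gives $2P\le J$. Fix $0\le p_0\le P$, and put $j=4^{p_0}$ and $m=P-p_0$. Since $4^m\le4/(j\delta)$, it suffices to show that

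$$\langle R^{-1}u,u\rangle\le C4^m\|u\|_1^2 \tag{16}$$

on a subspace of $V_J$ of codimension at most $C(j+P)$.

*The decomposition.* Impose $\Pi_{p_0}u=0$, which amounts to $O(j)$ conditions. For $p_0<p\le P$, expand $u_p$ in the hats of level $p+m$. For $p>P$, use level $\max(p,P+m)$. Always use the first occurrence of each hat in the list.

Let $a^p$ be the resulting coefficient vectors, $a=\sum_pa^p$ and $a'=\sum_{p>P}a^p$. The $L^2$ orthogonality of the $u_p$ and (7) give
$$|a|^2+|a'|^2\le C4^m\|u\|_1^2.$$
Since $4^{-P-m}=16^{-P}j\le j\alpha$, Lemma 4.1c) gives $|U_Ka'|\le C|a'|$ under fewer than $j$ further conditions.

*The structure of one sweep.* Fix $p_0<p\le P$, and let $l=p+m$. Since $T$ is scalar,

$$(U_Ka^p)_i=\alpha^{-1}\,T\phi_i\sum_{i'\ge i}a^p_{i'}\,T\phi_{i'} . \tag{17}$$

Write the nodes of level $l$ as $2^{-l}(2^m\zeta+\xi)$, with $\xi\in\{0,\dots,2^m-1\}^2$ and $\zeta\in Z=\{0,\dots,2^p\}^2$. In the ordering of Example 2, the nodes with a given $\xi$ form a consecutive run. Within each run they follow an ordering of $Z$ that does not depend on $\xi$.

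Let $F_\xi(\zeta)$ be the value of $4^la_i^pT\phi_i$ at this node, or zero if the point lies outside $\overline\Omega$. The factor $4^lT\phi_i$, and whether the point lies outside, depend on $\xi$ only through which of its two components vanish. The coefficient $a_i^p$ is a convex combination of the four values $u_p(2^{-p}(\zeta+\epsilon))$, $\epsilon\in\{0,1\}^2$, with weights depending only on $\xi$. Here values outside $\overline\Omega$ are taken to be zero.

Consequently there are sixteen vectors in $\mathbb R^Z$ such that every $F_\xi$ is a convex combination of them. They depend linearly on $u$ and have norms at most $C2^p\|u_p\|_0$.

*Cancellation.* Divide the ordered set $Z$ into $\lceil j^24^{-p}\rceil$ consecutive blocks of length at most $C16^p/j^2$. Require each of the sixteen vectors to sum to zero over each block. Summed over $p$, this imposes at most $C(j+P)$ conditions.

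The sum in (17) now vanishes for $i$ outside the first sweep on level $l$. Inside that sweep, it reduces to a partial sum over a single block. There are $4^m$ runs, so
$$|U_Ka^p|\le C\,\alpha^{-1}16^{-l}\,\frac{16^p}{j^2}\,2^m2^p\|u_p\|_0\le C\,2^{m+p}\|u_p\|_0 ,$$
because $16^{p-l}/j^2=16^{-P}\le\alpha$.

The vectors $U_Ka^p$ for $p_0<p\le P$ have disjoint supports. Together with (7) and the bound for $a'$, this gives $|U_Ka|^2\le C4^m\|u\|_1^2$. Lemma 4.1b) now proves (16).

## Appendix B

Let $\Omega\subset\mathbb R^3$ be a Lipschitz polyhedron with nested, shape regular, quasi-uniform tetrahedral meshes of size comparable to $2^{-l}$. Assume A1 and A3, and let $T\ne0$ be bounded on $L^2(\Omega)$. Call $(\alpha,h)$ admissible if $h\le\alpha^{1/5}$ and $\dim H_{1,h}\ge\alpha^{-1/2}$. Then *both parts of Theorem 4.2 hold with $\gamma=1/5$*. We do not claim that this exponent is sharp.

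The proofs of (3), Lemma 4.1a) and Lemmas 4.4–4.6 do not depend on the dimension, so only Lemma 4.2 has to be replaced.

For a hat of level $l$, put $d_\phi=2^{-l}+2^{-6l}/\alpha$ if its support meets the set $S$ in (3), and $d_\phi=2^{-l}$ otherwise. As before, it suffices to consider the corresponding operator $\bar R$. If $u=\sum a_\phi\phi$, its level $l$ part $u^{(l)}$ satisfies
$$\|u^{(l)}\|_{L^2(S)}^2\le C\min(4^{-l},\,8^l\alpha)\sum_{\text{level }l}d_\phi a_\phi^2 .$$
The minima sum to at most $C\alpha^{2/5}$. Hence, by the Cauchy–Schwarz inequality and (8),
$$\|u\|^2_{L^2(S)}\le C\alpha^{2/5}\langle\bar R^{-1}u,u\rangle.$$

On every level $p\le J$, at least $c8^p$ tetrahedra have a fixed fraction of their volume in $S$. So there are at least $c8^p$ hats of that level with disjoint supports and $\|\phi\|_{L^2(S)}^2\ge c4^{-p}\|\phi\|_1^2$. The min-max principle gives
$$n(s)\ge c\,(s\alpha^{-2/5})^{3/2}\qquad\text{for }C\alpha^{2/5}\le s\le1 .$$
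The argument for $\gamma=1/4$ in Theorem 4.2 now applies with $q=\lfloor c\,\alpha^{-1/5}r^{-1/3}\rfloor$.
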